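# Optimizing Non-Parallel Hyperplanes for Unequal Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Following work that adapts a classifier to unequal losses by moving its hyperplane parallel to itself, this paper asks whether the hyperplanes have to be parallel. Suppose only that the Bayes optimal classifier is some hyperplane for every ratio of the two losses. Under the standard learning with errors assumption, we show that no polynomial-time learner approaches the Bayes loss, even if two hyperplanes serve all loss ratios. An unconditional statistical query bound applies even when the Bayes error tends to zero. We also define a measure $\kappa$ of departure from parallelism, and show that the number of examples needed for efficient learning grows as $\kappa^{\Theta(1)}$. The upper bound comes from TiltBoost, a boosting algorithm that needs no margin and whose number of minority examples is polylogarithmic in the imbalance.

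**Keywords:** Computational Learning Theory, unequal loss, imbalanced datasets, nested halfspaces, learning with errors, boosting

## 1 Introduction

Karakoulas and Shawe-Taylor [13] studied how to choose a hyperplane when a false negative costs $\beta$ times as much as a false positive. They treated distance from the hyperplane as a measure of confidence, and restricted attention to parallel hyperplanes. The best direction can, however, change with $\beta$ [2], even when the Bayes classifier is linear for every $\beta$ [19]. The most general setting in which hyperplanes are the right classifiers for unequal losses is therefore that each loss ratio has some Bayes optimal hyperplane. We ask whether this suffices for efficient learning.

The closest earlier result is positive. Kalai [11] calls such conditional probabilities nested halfspace functions, and learns them on the unit ball in time polynomial in their Lipschitz constant. The parallel case is the monotone single index model, which has been studied under Lipschitz conditions [10, 12] and for Gaussian inputs [18]. The Lipschitz constant plays the part of an inverse margin. For a single hyperplane no margin is needed, even with random label noise [3], so one might expect the same here. The lower bounds for Massart noise [7, 8, 15] do not decide the matter, since they do not require linearity at every loss.

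We show that the expectation is false, and that departure from parallelism is responsible. The *tilt* $\kappa$ of a family of hyperplanes is the factor by which the gap between two of them varies across the data. Parallel hyperplanes have $\kappa=1$. In dimension $d$ the results are as follows.

1. Assuming learning with errors is hard, every efficient learner needs essentially $\sqrt\kappa$ examples, whatever form of classifier it outputs (Theorem 3.1). Without a limit on computation, $O(d/\epsilon^2)$ examples suffice for all $\kappa$. Hence nested halfspace functions are not learnable in polynomial time, and the dependence on the Lipschitz constant cannot be made logarithmic. Hardness also follows for the average of two sigmoid units, and for logistic regression with a linear scale term (Corollary 3.3).
2. Polynomial dependence on $\kappa$ suffices, for all loss ratios at once, with no margin or Lipschitz condition. The error is measured relative to the frequency of the minority class (Theorem 4.1).
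3. Statistical query learners need complexity $2^{\Omega(\sqrt d)}$ when the tilt is unrestricted. With polynomial complexity they cannot beat random guessing, even if the Bayes error tends to zero (Theorem 5.1).

## 2 Background to the Analysis

Examples $(x,y)$ are drawn from a distribution on $X\times\{0,1\}$. The support $X\subset\mathbb R^d$ consists of points whose coordinates are $b$-bit rationals. We write $\eta(x)=\Pr(y=1\mid x)$ and $p=\Pr(y=1)$, and $P_0,P_1$ for the distributions of the two classes. A learner may output any classifier that can be evaluated within its time bound.

**Definition 2.1** *For $\beta>0$, the loss of $h:X\to\{0,1\}$ is*
$$L^\beta(h)=\beta\Pr(h(x)=0,\,y=1)+\Pr(h(x)=1,\,y=0).$$
*Its balanced error is $\frac12(P_1(h=0)+P_0(h=1))$.*

The balanced error equals $L^\beta/(2\beta p)$ when $\beta$ is the imbalance ratio $(1-p)/p$. With $t=1/(1+\beta)$, the Bayes classifier is $h_t=\mathbf 1\{\eta>t\}$, and
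$$L^\beta(h)-L^\beta(h_t)=(1+\beta)\,\mathbb E\big[|\eta-t|\,\mathbf 1\{h\ne h_t\}\big].\tag{1}$$

**Definition 2.2** *A distribution is* linear at every loss *if there are affine functions $f_t$, $0<t<1$, with $\{\eta>t\}=\{f_t>0\}$ on $X$. It has* tilt *at most $\kappa\ge1$ if they can be chosen so that*
$$0\le (f_t-f_{t'})(x)\le\kappa\,(f_t-f_{t'})(x')\qquad\text{for all }t<t'\text{ and }x,x'\in X.$$

These properties depend only on $(P_0,P_1)$, since changing $p$ transforms $\eta$ by an increasing bijection. As an example, suppose $\eta$ is a nondecreasing function of $f(x)/\sigma(x)$, where $f,\sigma$ are affine and $\sigma>0$ on $X$. Taking $f_t=f-\theta_t\sigma$ for suitable thresholds $\theta_t$ shows that the tilt is at most $\max\sigma/\min\sigma$. Constant $\sigma$ gives the setting in which only the threshold needs adjusting.

Bounded tilt implies that the margin measures confidence up to a factor $\kappa$.

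**Lemma 2.3** *Suppose the tilt is at most $\kappa$, and that $f_t(x),f_t(x')$ are both positive or both nonpositive. If $|f_t(x)|>\kappa|f_t(x')|$, then $|\eta(x)-t|\ge|\eta(x')-t|$.*

**Proof**: Suppose $|\eta(x)-t|<|\eta(x')-t|$, and choose $t'$ strictly between $\eta(x)$ and $\eta(x')$. In the positive case $t<t'$ and $f_{t'}(x)\le0<f_{t'}(x')$, and we put $g=f_t-f_{t'}$. In the other case $t'<t$ and $f_{t'}(x')\le0<f_{t'}(x)$, and we put $g=f_{t'}-f_t$. In both cases $|f_t(x)|\le g(x)\le\kappa g(x')\le\kappa|f_t(x')|$. ∎

Section 3 uses the following assumption.

**Assumption 2.4 (Learning with errors, LWE)** *For every sufficiently large constant $B$, with $q$ the least prime above $n^B$, there are distributions $\chi_n$ on the integers in $[-n,n]$ with the following property. For a secret $s\sim\chi_n^n$, no randomized polynomial-time algorithm distinguishes, with constant advantage, independent samples*
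$$(a,\ \langle s,a\rangle+e \bmod q),\qquad a\text{ uniform in }\mathbb Z_q^n,\quad e\sim\chi_n,$$
*from independent uniform elements of $\mathbb Z_q^{n+1}$.*

By [16, 1], this holds with a truncated Gaussian $\chi_n$ if worst-case lattice problems are hard for quantum algorithms to approximate within polynomial factors. We need neither subexponential hardness nor a superpolynomial modulus.

## 3 Non-Parallel Hyperplanes

**Theorem 3.1** *Suppose Assumption 2.4 holds, and fix $0<c\le\frac12$ and $C>0$. No algorithm running in time $\mathrm{poly}(d,b,\kappa)$ achieves the following for all distributions of tilt at most $\kappa$: given $(db)^C\kappa^{1/2-c}$ examples of each class, it outputs with probability at least $2/3$ a classifier whose balanced error is within $d^{-c}$ of optimal.*

*This remains true when the family $(f_t)$ consists of only two functions. In particular, no algorithm running in time $\mathrm{poly}(d,b,1/\epsilon)$ comes within $\epsilon$ of optimal for all distributions that are linear at every loss.*

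As in [9, 5], the inputs lie near equally spaced planes orthogonal to a hidden direction. As in [8], we mix different spacings and pass to polynomial features. The additional difficulty is to control every level set of $\eta$. To do so we encode the label as a minute displacement from the planes, and then rescale the input at random. Rescaling erases the displacement on every plane except the one through the origin. Thus, without knowing the hidden direction, we produce a label that is determined near one plane and is almost exactly a fair coin elsewhere.

For small $\delta>0$ define
$$\varphi_1(z)=\delta^{-1}\sum_{j\in\mathbb Z}\mathbf 1\{z-j\in[\delta,2\delta]\},\qquad \varphi_0(z)=\varphi_1(-z).\tag{2}$$
Both functions have period 1 and mean 1. Fix $s\in\mathbb Z^n$ with $\|s\|_\infty\le n$, and let $z(v)=v_{n+1}-\sum_{i\le n}s_iv_i$. Let $\nu_y$ be the distribution with density $\varphi_y(z(v))$ on $[-\frac12,\frac12]^{n+1}$.

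Draw $y$ uniformly, $v\sim\nu_y$, and $\lambda$ uniformly from $[1,2]$, and put $u=\lambda v$. Call $u$ *central* if $|z(u)|<\frac12$. For $\delta\le1/100$ this happens exactly when the integer nearest $z(v)$ is zero. Let $\mu_y$ be the law of $u$ given $y$, restricted to non-central points.

**Lemma 3.2** *If $\delta\le1/(100n^2)$, then $|\mu_1(A)-\mu_0(A)|\le(12n+24)\delta$ for every measurable set $A$.*

**Proof**: If $s=0$ both measures vanish, so assume $s\ne0$. Each coordinate of $v$ is then uniform, as we see by integrating out a different coordinate with nonzero coefficient in $z$.

Let $\Omega_y$ be the set of possible non-central pairs $(v,\lambda)$ for label $y$. Both sets carry the constant density $1/\delta$, and they have equal mass by the symmetry $v\mapsto-v$. On $\Omega_1$ define
$$T(v,\lambda)=(rv,\ \lambda/r),\qquad r=1-3\delta/z(v).$$
This map preserves $u=\lambda v$. It replaces $z(v)$ by $z(v)-3\delta$, and so sends $j+[\delta,2\delta]$ to $j-[\delta,2\delta]$. It is injective, because $r$ can be recovered from $z(rv)$. Since $|z(v)|\ge\frac12$, we have $|r-1|\le6\delta$.

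The Jacobian of $v\mapsto rv$ is $r^n(r+v\cdot\nabla r)=r^n$. Hence the Jacobian of $T$ is $r^{n-1}\ge1-6n\delta$.

The image of $(v,\lambda)$ lies in $\Omega_0$ whenever $\|v\|_\infty\le\frac12-3\delta$ and $\lambda\in[1+6\delta,2-12\delta]$. These conditions exclude mass at most $6(n+1)\delta+18\delta$. Therefore
$$\mu_0(A)\ge(1-6n\delta)\big(\mu_1(A)-(6n+24)\delta\big)\ge\mu_1(A)-(12n+24)\delta.$$
Applying this to the complement of $A$ gives the reverse inequality. ∎

**Proof of Theorem 3.1**: Take $q$ as in Assumption 2.4, with $B$ to be chosen large, and put $\delta=1/\lfloor\sqrt q\rfloor$. Let $d=\lceil n^{3/c}\rceil$.

*The hard distribution.* Generate $(u,y)$ as above. If $u$ is not central, replace $y$ by an independent fair bit. Round the coordinates of $u$ towards zero to multiples of $1/q$. Let $x\in\mathbb R^d$ list the monomials of degree at most two in the rounded vector, padded with zeros. Call the resulting distribution $D_s$. It has $p=\frac12$ and $b=O(\log q)$.

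Write $z$ for the value of the linear form at the rounded vector. Rounding changes this value by at most $(n^2+1)/q\le\delta/2$. The support therefore has three parts:

| Range of $z$ | $\eta$ |
|---|---|
| $[\delta/2,\ 5\delta]$ | $1$ |
| $[-5\delta,\ -\delta/2]$ | $0$ |
| $[-2n^2,-\frac12]\cup[\frac12,2n^2]$ | $\frac12$ |

Define
$$f_t=6\delta z+z^2\quad(t<\tfrac12),\qquad f_t=6\delta z-z^2\quad(t\ge\tfrac12).\tag{3}$$
Both functions are linear in $x$, and the table gives $\{\eta>t\}=\{f_t>0\}$. Their difference $2z^2$ lies in $[\delta^2/2,\,8n^4]$. So $D_s$ has tilt at most $\kappa=16n^4q$.

Under either $\nu_y$, the first $n$ coordinates are independent and uniform. Hence $\sum_{i\le n}s_iv_i$ is symmetric and unimodal on $[-n^2/2,n^2/2]$. It lies in $[-\frac14,\frac14]$ with probability at least $1/(2n^2)$, and in that event the point is central. The Bayes error is thus at most $\frac12-1/(4n^2)$.

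*Simulation without the secret.* Given a challenge sample $(a,a')\in\mathbb Z_q^n\times\mathbb Z_q$ and a label $y$ of our choice, draw $\zeta$ uniformly from $[0,1)^n$ and $w$ uniformly from $[\delta,2\delta]$. Set
$$v=\Big(\frac{a+\zeta}{q},\ \frac{a'}q+(2y-1)w\Big)\bmod1,$$
with representatives in $[-\frac12,\frac12)$. Rescale by a random $\lambda$, round and form $x$ as before, keeping the label $y$.

If the challenge is uniform, the law of $x$ does not depend on $y$. If it is an LWE sample, the first $n$ coordinates of $v$ are independent and uniform, and
$$z(v)\equiv(2y-1)w+\frac{e-\langle s,\zeta\rangle}{q}\pmod 1.$$
The last term has magnitude at most $2n^2\delta^2$ and is independent of $w$, which is uniform on an interval of length $\delta$. So the law of $v$ is within $2n^2\delta$ of $\nu_y$ in total variation. By Lemma 3.2, omitting the replacement of non-central labels costs a further $O(n\delta)$. Each simulated class is therefore within $O(n^2\delta)$ of the corresponding class of $D_s$.

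*The distinguisher.* Run the supposed learner on simulated examples, stopping it at its time bound, which is polynomial in $n$. In the LWE case, the total variation distance between its input and a true sample from $D_s$ is
$$O\big((db)^C\kappa^{1/2-c}n^2\delta\big)=O\big((db)^Cn^4q^{-c}\big).$$
This is $o(1)$ if the constant $B$ is large enough. With probability at least $\frac23-o(1)$, the error of the output on the simulated distribution is then at most
$$\tfrac12-\tfrac1{4n^2}+n^{-3}+O(n^2\delta)\le\tfrac12-\tfrac1{5n^2}.$$
In the uniform case every classifier has error $\frac12$. By Hoeffding's inequality, testing on $n^5$ fresh simulated examples with uniform labels separates these two values with probability $1-o(1)$. This contradicts Assumption 2.4. The last assertion of the theorem follows from the case $c=\frac12$. ∎

Distinct support points of $D_s$ are at least $1/q$ apart and have norm $O(n)$. After scaling into the unit ball, $\eta$ is therefore $O(\kappa)$-Lipschitz on $X$. So efficient learning of nested halfspace functions requires a number of examples polynomial in the Lipschitz constant.

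The construction also applies to two familiar parametric models.

**Corollary 3.3** *Let $F$ be the logistic or the standard normal distribution function. Under Assumption 2.4, no algorithm running in time $\mathrm{poly}(d,b,1/\epsilon)$ comes within $\epsilon$ of the Bayes error for all input distributions in either of the models*
$$\eta=\tfrac12\big(F(f)+F(g)\big),\qquad\qquad \eta=F(f/\sigma),$$
*where $f,g,\sigma$ are affine and $\sigma>0$ on the support.*

**Proof**: Keep the input distribution of $D_s$. In the first model take $f,g=\delta^{-3}(6\delta z\pm z^2)$. Both have magnitude at least $1/(2\delta)$ on the support. In the second take $f=\sqrt\delta\,z$ and $\sigma=z^2$. Then $|f/\sigma|$ is at least $1/(5\sqrt\delta)$ at central points and at most $2\sqrt\delta$ elsewhere. In both cases $\eta$ changes by $O(\sqrt\delta)$. The preceding reduction applies with simulation error $O(n^2\delta+\sqrt\delta)$ per example. ∎

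## 4 The TiltBoost Algorithm

We now show that a polynomial dependence on the tilt is sufficient. For a rare class, accuracy should be measured against the loss $\beta p$ of the classifier that always predicts $0$. We therefore seek an error proportional to $p$.

**Theorem 4.1** *There is an algorithm that, given $\kappa$, $\epsilon\in(0,1)$, $p\le\frac12$ and access to a distribution of tilt at most $\kappa$, draws $N/p$ examples, where*
$$N=\mathrm{poly}\big(d,\kappa,1/\epsilon,\log(1/p)\big).$$
*It runs in time $\mathrm{poly}(N,b,1/p)$, and with probability at least $9/10$ outputs $\hat\eta$ with $\mathbb E|\hat\eta-\eta|\le\epsilon p$. Consequently, for all $\beta$ simultaneously, thresholding $\hat\eta$ at $t=1/(1+\beta)$ gives loss at most*
$$L^\beta(h_t)+\epsilon(1+\beta)p.$$
*For any given $\beta$, the same guarantee can be achieved by a hyperplane.*

The expected number of minority examples is $N$. The proof uses the tilt only through Lemma 2.3. We begin with a weak learner. The *advantage* of a test $h$ for two distributions $Q_0,Q_1$ is $|Q_1(h=1)-Q_0(h=1)|$.

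**Lemma 4.2** *Suppose the tilt is at most $\kappa$. Let $Q_0,Q_1$ be the two classes conditioned on a subset of $X$ in which both occur, and suppose their total variation distance is at least $\alpha$. From $\mathrm{poly}(d,\kappa,1/\alpha,\log(1/\rho))$ examples of each, in time polynomial in this number and $b$, we can find with probability $1-\rho$ a test with advantage at least*
$$a=\frac{\alpha^2}{1024\,\kappa(d+1)^2}.$$

**Proof**: Let $t$ be the mean of $\eta$ on the subset, and put $f=f_t$. Draw $m$ examples $(x_i,y_i)$ by choosing $y_i$ uniformly and $x_i\sim Q_{y_i}$. In this mixture the conditional probability is $\psi(\eta)$, for a strictly increasing $\psi$ with $\psi(t)=\frac12$.

Put $c_i=\psi(\eta(x_i))-\frac12$ and $f_i=f(x_i)$, so that $c_if_i\ge0$. By Lemma 2.3, points on the same side of $f$ satisfy $|f_j|\le\kappa|f_i|$ or $|c_j|\ge|c_i|$. In either case
$$|c_i||f_j|\le\kappa\,c_if_i+c_jf_j.\tag{4}$$
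The positive and negative parts of $c_i$ each have expectation at least $\alpha/4$. With high probability, each therefore sums to at least $3\alpha m/16$ over the sample.

*Reweighting.* We cap the leverage of each point, following the idea of [6]. Let $z_i=(x_i,1)$ and $\theta=32(d+1)^2/(\alpha m)$. Maintain a subspace $V$, initially the span of the $z_i$, the set $I=\{i:z_i\in V\}$, and weights $\omega_i$ for $i\in I$, initially 1. For $z\in V$ write
$$M=\sum_{i\in I}\omega_i^2z_iz_i^\top,\qquad\|z\|^2=z^\top M^+z.$$
While some leverage $\omega_i^2\|z_i\|^2$ exceeds $\theta$, halve $\omega_i$. Whenever the points of weight 1 cease to span $V$, replace $V$ by their span, reset the remaining weights to 1, and start a new phase.

There are at most $d+1$ phases. Within a phase $M$ only decreases, so every point that has been reweighted has leverage above $\theta/4$. The leverages sum to $\dim V$, so a phase reweights at most $4(d+1)/\theta$ points. Only these points can leave $I$ when the phase ends.

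Points of weight 1 have $\|z_i\|\le1$. While they span $V$, Cramer's rule bounds every $\|z_i\|$ by $2^{\mathrm{poly}(d,b)}$. Each weight is thus halved only polynomially often, and the procedure ends in polynomial time.

At the end, the set $G\subseteq I$ of points of weight 1 omits at most $4(d+1)^2/\theta=\alpha m/8$ sample points. Since $|c_i|\le\frac12$, the sum of $|c_i|$ over the points of $G$ on either side of $f$ is at least $\alpha m/8$.

*A correlated test.* For $z\in V$ put $\bar\omega(z)=\min(1,\sqrt\theta/\|z\|)$. Then $\bar\omega(z_i)\ge\omega_i$. Let
$$S=\sum_{i\in I}\bar\omega(z_i)c_if_i,\qquad W=\sum_{j\in I}\omega_j|f_j|.$$
Here $W>0$, because some $i\in G$ has $c_i>0$. Multiply (4) by $\omega_j$, and sum over $j\in I$ and over $i\in G$ on the same side as $j$. This gives $(\alpha m/8)W\le(\kappa+1)mS$, and so
$$S\ge\frac{\alpha}{16\kappa}W.\tag{5}$$

For $j\in I$, define $\ell_j(z)=\omega_jz_j^\top M^+z$. Let $k_j=\bar\omega\ell_j$ on $V$ and $k_j=0$ elsewhere. The Cauchy–Schwarz inequality gives $|k_j|\le\theta$. Since $z=MM^+z$ on $V$,
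$$S=\sum_{j\in I}\omega_jf_j\sum_{i=1}^mc_ik_j(z_i).$$
By (5), some $j$ has $|\sum_ic_ik_j(z_i)|\ge\alpha/(16\kappa)$. Now
$$k_j=\int_0^\theta\big(\mathbf 1\{k_j>r\}-\mathbf 1\{-k_j>r\}\big)\,dr.$$
Hence some test $h=\mathbf 1\{\pm k_j>r\}$ satisfies
$$\frac1m\Big|\sum_ic_ih(x_i)\Big|\ge\frac{\alpha}{32\kappa\theta m}=a.$$
We may take $r$ to be zero or one of the values $|k_j(z_i)|$. The algorithm enumerates these tests and returns the one maximizing $|\sum_i(y_i-\frac12)h(x_i)|$.

*Generalization.* Each test is the conjunction of
$$z\in V,\qquad\pm\ell_j(z)>0,\qquad\ell_j(z)^2>r^2,\qquad\theta\ell_j(z)^2>r^2\|z\|^2.$$
These are rational polynomial inequalities of degree at most two in $x$. The class of all conjunctions of four such inequalities has VC dimension $O(d^2)$ [4].

Take $m=O((d^2+\log(1/\rho))/a^2)$. By uniform convergence, with high probability the sample means of $c_ih(x_i)$ and $(y_i-\frac12)h(x_i)$ are within $a/4$ of their common expectation, for every $h$ in this class. That expectation is $(Q_1(h=1)-Q_0(h=1))/4$. For the returned test its magnitude is at least $a-3a/4$, so the advantage is at least $a$. ∎

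We boost these tests by splitting and merging the cells of a partition, as in [14, 10]. Merging by log-odds keeps the error proportional to $p$. For a cell $C$ write
$$m_y=\Pr(x\in C,\text{ label }y),\qquad t_C=\frac{m_1}{m_0+m_1},\qquad v_C=\frac{m_0m_1}{m_0+m_1}.$$
Note that $v_C\le\min(m_0,m_1)$, so $\sum_Cv_C\le p$. Set $\alpha=\epsilon/8$, take $a$ from Lemma 4.2, and put
$$g=\frac{a^2\epsilon}{64},\qquad\lambda=\frac{\sqrt g}{15},\qquad\tau=\Big(\frac{c_0\,g\lambda}{\ln(e/p)}\Big)^2,\qquad K=\Big\lceil\frac2\lambda\ln\frac1{\tau p}\Big\rceil+4.$$
The absolute constant $c_0$ is chosen small enough that
$$8K\tau\ln\frac e{\tau p}\le\frac g4.\tag{6}$$
Hats denote estimates from fresh examples. A cell is *heavy* if $\hat m_0,\hat m_1\ge\tau p$, and *light* otherwise.

> **Algorithm TiltBoost$(\kappa,\epsilon,p)$**
>
> Start with the partition $\{X\}$ and repeat:
>
> 1. Estimate $m_0,m_1$ for each cell.
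> 2. Run the weak learner in each heavy cell. Estimate the advantage of its test to within $a/4$, and *accept* the cell if the estimate is at least $3a/4$.
> 3. If the accepted cells have $\sum\hat v_C\le\epsilon p/16$, stop. Output $\hat\eta=\hat t_C$ on heavy cells. On light cells output 0 if $\hat m_1<\tau p$, and 1 otherwise.
> 4. Split each accepted cell by its test, and estimate all the masses again.
> 5. Merge heavy cells with the same value of $\lfloor\lambda^{-1}\ln(\hat m_1/\hat m_0)\rfloor$. Merge the light cells into two groups, according to whether $\hat m_1<\tau p$.

Figure 1: The TiltBoost algorithm.

**Proof of Theorem 4.1**: Each round starts with at most $K$ cells. We condition on the following events:

- Every mass of at least $\tau p/2$ is estimated within a factor $e^{\pm\lambda}$, and every smaller mass has an estimate below $\tau p$.
- The weak learner succeeds whenever its hypothesis holds, and the estimates in step 2 are accurate.

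We show below that the number of rounds is polynomial. Chernoff bounds and a union bound then give these events probability at least $0.95$ within the stated sample size. Here we use that sampling either class in a heavy cell takes $O(1/(\tau p))$ draws on average. On these events, any mass estimated below $\tau p$ is at most $2\tau p$.

*Accuracy on stopping.* Let $\Delta_C$ be the total variation distance between the two classes in $C$. Bayes' rule gives
$$\mathbb E\big[|\eta-t_C|\,\mathbf 1_C\big]=2v_C\Delta_C.$$
A heavy cell that is not accepted has $\Delta_C<\alpha$. The accepted cells have $\sum v_C\le\epsilon p/8$, and the light cells have $\sum v_C\le2K\tau p$. Replacing $t_C$ by $\hat\eta$ adds at most $4\lambda p$ on heavy cells and $2K\tau p$ on light cells. Altogether,
$$\mathbb E|\hat\eta-\eta|\le2\big(\alpha p+\epsilon p/8+2K\tau p\big)+4\lambda p+2K\tau p\le\epsilon p.$$

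*Number of rounds.* Let $H$ be the conditional entropy of $y$ given the cell. Initially $H\le p\ln(e/p)$. An accepted test has advantage at least $a/2$. By Pinsker's inequality, splitting its cell reduces $H$ by at least $2v_C(a/2)^2$. If the algorithm does not stop, the accepted cells have $\sum v_C\ge\epsilon p/32$. Step 4 therefore reduces $H$ by at least $gp$.

Within a group of merged heavy cells, the true log-odds differ by at most $5\lambda$. The mean $\bar t$ of the group lies between the extreme values of $t_C$. Hence $|t_C-\bar t|\le10\lambda t_C$, and
$$\mathrm{KL}(t_C\,\|\,\bar t)\le(t_C-\bar t)(\operatorname{logit}t_C-\operatorname{logit}\bar t)\le50\lambda^2t_C.$$
These merges increase $H$ by at most $50\lambda^2p\le gp/4$.

In each of the two light groups, one class has mass at most $4K\tau p$. Such a group contributes at most $4K\tau p\ln(e/(\tau p))$ to $H$. By (6), the two together add at most $gp/4$.

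Every completed round thus reduces $H$ by at least $gp/2$, so there are at most $2\ln(e/p)/g$ of them. The output is evaluated by following the recorded splits and merges. The bound on the loss follows from (1), since $|\eta-t|\le|\eta-\hat\eta|$ wherever $\hat h=\mathbf 1\{\hat\eta>t\}$ differs from $h_t$.

*Obtaining a hyperplane.* Let $m$ be a sufficiently large constant multiple of $d\log(2/(\epsilon p))/(\epsilon p)$. Run TiltBoost with accuracy $\epsilon'=\min(\epsilon/4,\,1/(100mp))$. Draw $m$ new inputs, retain each with probability $|\hat\eta(x)-t|$, and label the retained points by $\hat h$. We have
$$\mathbb E\big[|\hat\eta-t|\,\mathbf 1\{\hat h\ne h_t\}\big]\le\epsilon'p.$$
So with probability at least $0.99$, all retained labels agree with the hyperplane $h_t$. Linear programming then finds a consistent hyperplane $h$.

The events "retained and $h\ne\hat h$" form a class of VC dimension at most $d+1$. By the bound for consistent classifiers [4], with probability at least $0.99$,
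$$\mathbb E\big[|\hat\eta-t|\,\mathbf 1\{h\ne\hat h\}\big]\le\epsilon p/2.$$
It follows that $\mathbb E[|\eta-t|\,\mathbf 1\{h\ne h_t\}]\le\epsilon p/2+2\epsilon'p\le\epsilon p$, and (1) completes the proof. ∎

## 5 An Unconditional Bound

In Theorem 3.1 the Bayes classifier has only an inverse polynomial advantage. For statistical query learners we can make it almost perfect, and dispense with the cryptographic assumption. Such a learner submits functions $g(x,y)\in[-1,1]$, and receives their expectations up to an arbitrary error of magnitude at most $\tau$, the *tolerance*.

**Theorem 5.1** *Let $n$ be a sufficiently large multiple of 32, let $J\ge0$ be an integer, and put $\tau=3\cdot2^{-n/32}$. There is a finite family of distributions with $p=\frac12$, $d=(n+1)^{4J+2}$ and $b=O(n(J+1))$ such that:*

1. *Each is linear at every loss, using two hyperplanes.*
2. *Each has Bayes error at most $\min\big(e^{-4J^2/n},\ \frac12-\frac1{2n}\big)$.*
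3. *Against any learner making fewer than $2^{n/16}$ queries of tolerance $\tau$, the oracle can answer so that, for a uniformly chosen member of the family, the output has error within $\tau$ of $\frac12$ with probability at least $1-2^{-n/16}$.*

Taking $J=0$ gives a bound of $2^{\Omega(\sqrt d)}$. Taking $J=\lceil n^{2/3}\rceil$ gives a bound superpolynomial in $d$, with Bayes error tending to zero.

**Proof**: Group $n$ coordinates into pairs, and let $S$ range over the unions of $n/4$ pairs. There are at least $2^{n/4}$ such sets. Put $z_S(u)=\sum_{i\in S}u_i$ and $\delta=2^{-n/16}$. Using (2), define
$$\varphi=\tfrac12(\varphi_1+\varphi_0),\qquad\chi(z)=\tfrac12\big(\varphi_1(z)-\varphi_0(z)\big)\,\mathbf 1\{|z|\le J+\tfrac12\}.$$
Let $U$ be uniform on $[-\frac12,\frac12]^n\times\{0,1\}$. Let $D_S$ have density $1+\psi_S$ with respect to $U$, where
$$\psi_S(u,y)=\varphi(z_S)-1+(2y-1)\chi(z_S).$$
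Under $D_S$, the value $z_S$ is at distance between $\delta$ and $2\delta$ from an integer $j$. If $|j|\le J$, the label records whether $z_S>j$. Otherwise the label is a fair coin.

Round $u$ to multiples of $2^{-n}$, which changes $z_S$ by at most $\delta/2$. Let $x$ list the monomials of degree at most $4J+2$ in the rounded vector, padded with zeros. Writing $z$ for the rounded sum, the two functions
$$\prod_{|j|\le J}(z-j)(z-j+3\delta)\qquad\text{and}\qquad-\prod_{|j|\le J}(z-j)(z-j-3\delta)$$
are affine in $x$. On the support they are positive exactly on $\{\eta>0\}$ and $\{\eta=1\}$ respectively. This proves the first assertion.

Let $z'$ be the sum $z_S$ with one term omitted. Under $D_S$, its terms are independent and uniform. The label is a coin only if $|z'|>J$, which has probability at most $2e^{-4J^2/n}$ by Hoeffding's inequality. Also $z'$ is symmetric and unimodal on $[-n/4,n/4]$. So with probability at least $1/n$ we have $|z'|\le\frac14$, which forces $j=0$. This proves the second assertion.

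For the third we use the usual correlation argument [17], with inner products taken under $U$. First,
$$\|\psi_S\|^2\le\mathbb E\varphi^2+\mathbb E\chi^2\le1/\delta.$$
Now let $S\ne S'$. Integrating over one coordinate of $S\setminus S'$ gives $\mathbb E[(\varphi(z_S)-1)(\varphi(z_{S'})-1)]=0$.

The sum of two coordinates of $S\setminus S'$ has a 1-Lipschitz density supported on an interval of length two. Near each integer $|j|\le J$, the function $\chi$ consists of two bumps of mass $\frac12$ and opposite sign, one a translate of the other by $3\delta$. At most three such pairs meet any interval of length two. Hence, given the other coordinates, the expectation of $\chi(z_S)$ has magnitude at most $5\delta$. Since $\mathbb E|\chi(z_{S'})|\le1$, we obtain
$$|\langle\psi_S,\psi_{S'}\rangle|\le5\delta.$$

Any query is a function $g$ of $(u,y)$. Suppose $k$ sets $S$ have $|\langle g,\psi_S\rangle|>\tau$. Summing with suitable signs and applying the Cauchy–Schwarz inequality gives
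$$9\delta k^2=\tau^2k^2\le k/\delta+5\delta k^2,$$
so $k\le\delta^{-2}=2^{n/8}$.

Fix the learner's random bits, and answer each query with its expectation under $U$. Count the error of the output as one further query, whose expectation under $U$ is $\frac12$. All these answers are valid except for a fraction at most $2^{n/16}2^{n/8}/2^{n/4}=2^{-n/16}$ of the sets $S$. ∎

## 6 Discussion

Restricting attention to parallel hyperplanes has a computational justification. If a hyperplane is optimal at every loss, a small sample contains the information needed to classify well, but it may be infeasible to extract. Both the sufficient and the necessary sample sizes for efficient learning are polynomial in the tilt. The upper bound works because the margin measures confidence up to a factor $\kappa$. In the hard distributions this relation is reversed, and the most certain labels belong to the points nearest the hyperplanes.

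Two questions remain open. The exponents of $\kappa$ in Theorems 3.1 and 4.1 do not match. Also, hardness with vanishing Bayes error has been proved only for statistical queries, while the reduction from LWE gives an inverse polynomial gap.
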